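# Tight Approximation Thresholds for Joint Caching and Recommendations in Networks of Large Caches, for All Monotone User Models of Bounded Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**—How well caching and recommendations can be jointly optimized depends on how users respond to recommendations and on how far their preferences may be distorted. Natural modeling choices lead to objectives that are not submodular. We determine the best polynomial-time approximation ratio for all such choices at once. The setting is a network of caches with an arbitrary coverage graph and no bandwidth limits. Each user may be described by any monotone function of the items within reach, provided that its non-additive part is determined by a bounded number of items. To each user model we attach an explicit number γ, a Poisson form of its correlation gap. A single randomized algorithm attains γ − ε when caches are large compared with items, and attaining γ + ε is NP-hard. The same holds for the trade-off between hit ratio and extra cache capacity. We then evaluate γ. It is 1 − 1/e for recommendation windows, and strictly smaller for a budget on total preference loss once lists have two or more items. Over arbitrary monotone distortion measures it is at least 1/2, and it tends to 1/2 as lists grow. For personalized autoplay sessions with churn we obtain it in closed form.

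**Index Terms**—content caching, recommender systems, small cells, approximation algorithms, hardness of approximation, correlation gap

## 1 Introduction

A recommender that knows what is stored at the network edge can steer demand towards it. Chatzieleftheriou, Karaliopoulos and Koutsopoulos [1] turned this observation into the Joint Caching and Recommendations Problem (JCRP). In it, a cell chooses what to cache, and each user is shown $R$ items from a window of most preferred items. They proved NP-completeness and gave a heuristic. They also listed three extensions: other measures of preference distortion, repeated interaction with churn, and users who reach several cells.

Later guarantees for cache networks rest on submodularity. When the best recommendations are substituted into the objective, a function of the placement alone remains. For some models this function is submodular, and classical algorithms apply [3].

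*Motivation.* This property is fragile. It fails if the window is replaced by a budget on total preference loss, the alternative proposed in [1, Section 7.1]. It also fails if one recommendation determines what can be recommended next. Moreover, there is no agreed model of user response. One would therefore like to know, for any given user model, what ratio can be achieved and by which algorithm.

*Our Contributions.* We answer both questions for networks of large caches with arbitrary coverage graphs and no bandwidth limits.

- In Section 2 we describe a user by a monotone function $f$ of the set of items within reach. Our only further requirement is *bounded rank*, which holds for lists and sessions of bounded length.
- In Section 3 we prove that, for every such $f$, it is NP-hard to beat
$$\gamma(f)=\inf_x \frac{F(1-e^{-x})}{f^+(x)}$$
by any constant. Here $F$ is the multilinear extension of $f$ and $f^+$ is its concave closure. When $f$ depends on one item, this is the constant $1-1/e$ of Feige's theorem [4]. The proof uses neither submodularity nor the Unique Games Conjecture.
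- In Section 4 we show that one randomized algorithm approaches $\gamma$ for every model of bounded rank. The two bounds also match when the algorithm is given $t$ times more storage than the optimum.
- In Section 5 we evaluate $\gamma$ for the model of [1] and its proposed extensions (Table 1). Section 6 gives the same characterization for a single cache whose items have perfect substitutes.

**TABLE 1. Thresholds for networks of large caches**

| User model | Threshold |
|---|---|
| Recommendation window of [1], or any nonzero submodular model with $f(\emptyset)=0$ | $1-1/e$ |
| Budget on total preference loss, $R\ge2$ | in $[1/2,\,1-1/e)$; below $0.589$ for large $R$ |
| All monotone distortion measures | in $[1/2,\ 1/2+O(R^{-1/3})]$ |
| Personalized autoplay with $T$ steps, continuation probability $\alpha$ after a hit and $\alpha\beta$ after a miss | $(1-\frac1e)\sum_{k<T}(\alpha\beta/e)^k\big/\sum_{k<T}\alpha^k$ |

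In the two middle rows we only bound the value of the threshold. The algorithm is optimal there too.

## 2 System Model

### 2.1 Caches, Content, and Users

There is a set $\mathcal Z$ of caches, a catalogue $\mathcal I$, and a set $\mathcal U$ of users. Cache $z$ has capacity $C_z$, and item $i$ has size $L_i\in(0,L]$. User $u$ has request rate $\lambda_u>0$ and is in range of an arbitrary set $\mathcal N_u\subseteq\mathcal Z$, as in femtocaching [2].

A *placement* $\mathcal P=(\mathcal P_z)$ stores items of total size at most $C_z$ in each cache $z$. For $t\ge1$, a *$t$-placement* may use $tC_z$ instead. The items *available* to $u$ are
$$\mathcal A_u(\mathcal P)=\bigcup_{z\in\mathcal N_u}\mathcal P_z .$$

**Assumption 2.1.** *A request for an available item is routed to a cache that holds it and counts as a hit. No constraint couples the recommendations made to different users.*

### 2.2 User Models

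Let $f_u(S)$ be the value that the best admissible recommendations obtain from user $u$ when the available set is $S$.

A *user model* is a family $\mathcal F$ of monotone functions $f:2^{[m]}\to\mathbb Q_{\ge0}$, where $m$ may vary and at least one member is nonzero. In an *$\mathcal F$-instance*, each user has a function from $\mathcal F$ whose $m$ arguments are identified with $m$ distinct catalogue items. Other items do not affect that user.

**Assumption 2.2 (rank at most $r$).** *There is an integer $r\ge1$ such that each $f\in\mathcal F$ has the form $\ell+g$. Here $\ell(S)=\sum_{i\in S}\ell_i$ with all $\ell_i\ge0$, and $g\ge0$ satisfies*
$$g(S)=\max\{g(A):A\subseteq S,\ |A|\le r\}.$$

The input lists the numbers $\ell_i$ and the values $g(A)$ for $|A|\le r$. Every monotone function of at most $r$ items qualifies, but $m$ need not be bounded.

### 2.3 Recommendation Lists and Distortion

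In the baseline model of [1], a user with preference distribution $p^{pref}$ is shown $R$ items. With probability $w$ the user requests one of them uniformly, and otherwise draws a request from $p^{pref}$. A distortion measure specifies a nonempty family $\mathcal L$ of admissible $R$-item lists. Thus
$$f(S)=(1-w)\sum_{i\in S}p^{pref}(i)+\frac wR\max_{\Lambda\in\mathcal L}|\Lambda\cap S| , \tag{1}$$
which has rank at most $R$. We consider three kinds of $\mathcal L$.

- *Window.* All $R$-subsets of the user's $K$ most preferred items are admissible.
- *Budget* [1, eq. (24)]. A list is admissible if its total preference is at least $1-r_d$ times that of the top $R$ items, where $r_d$ is the user's tolerance.
- *Monotone.* $\mathcal L$ is any family in which a list stays admissible when one item is replaced by a more preferred item outside the list. Ties follow a fixed order. This includes the first two kinds.

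Each of the three models contains all functions (1) of its kind for the given $R$, with any $w\in[0,1]$.

### 2.4 Sessions and Churn

In the *autoplay model*, each user has a personal nonempty family of admissible playlists, each a sequence of $T$ distinct items. For example, these may be the paths along that user's related-item windows. The user continues with probability $\alpha\in(0,1]$ after a hit, and with probability $\alpha\beta$ after a miss, where $\beta\in[0,1]$. Both parameters are rational.

If the hits of a playlist are at positions $j_1<j_2<\cdots$, the expected number of hits is
$$\sum_k \alpha^{j_k-1}\beta^{\,j_k-k}, \tag{2}$$
with $0^0=1$. The value $f(S)$ is the maximum of (2) over admissible playlists. It is monotone and has rank at most $T$.

## 3 The Joint Caching and Recommendations Problem

The problem is to find a placement that maximizes
$$H(\mathcal P)=\sum_{u\in\mathcal U}\lambda_u f_u(\mathcal A_u(\mathcal P)).$$
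We write OPT for the maximum over ordinary placements.

For $p\in[0,1]^m$, let $F(p)=\mathbb E f(S)$, where $S$ contains each $j$ independently with probability $p_j$. For $x\in[0,1]^m$, let
$$f^+(x)=\max\{\mathbb E_{A\sim D}f(A):\ \Pr_{A\sim D}[j\in A]\le x_j\text{ for all }j\},$$
where $D$ ranges over distributions on subsets of $[m]$. With exponentials taken coordinatewise, define
$$\gamma_t(\mathcal F)=\inf_{f\in\mathcal F}\ \inf_{x:\,f^+(x)>0}\ \frac{F(1-e^{-tx})}{f^+(x)},\qquad \gamma=\gamma_1 . \tag{3}$$

**Theorem 3.1.** *Let $\mathcal F$ be a user model of rank at most $r$. Fix a rational $t\ge1$ and $\varepsilon\in(0,1)$.*

*(a) A randomized algorithm, polynomial for fixed $r$, returns a $t$-placement of expected value at least $(1-\varepsilon)\gamma_t(\mathcal F)\,\mathrm{OPT}$ on every $\mathcal F$-instance with*
$$C_z\ \ge\ 32\,(r/\varepsilon)^2\ln(2r/\varepsilon)\,L\qquad\text{for all }z. \tag{4}$$

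*(b) Fix any integer $C\ge1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a $t$-placement of value at least $(\gamma_t(\mathcal F)+\varepsilon)\,\mathrm{OPT}$. This holds even for unit sizes, equal request rates, and all capacities equal to $C$. For randomized algorithms and expected value, it holds unless $\mathrm{NP}=\mathrm{RP}$.*

Since $C$ may be chosen to satisfy (4), the two parts apply to the same class of instances. We prove (b) here and (a) in Section 4.

### 3.1 Problem Complexity and Approximability Properties

The following statement turns any correlated distribution into a hard instance. It needs no bound on the rank.

**Theorem 3.2.** *Fix a monotone $f:2^{[m]}\to[0,1]\cap\mathbb Q$, a vector $x\in[0,1]^m$, numbers $t\ge1$ and $\eta>0$, and an integer $C\ge1$. Consider $\{f\}$-instances with unit sizes, capacities $C$, and $\lambda_u=1/|\mathcal U|$. It is NP-hard to distinguish the following cases.*

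- *YES: $\mathrm{OPT}\ge f^+(x)-\eta$.*
- *NO: every $t$-placement has value at most $F(1-e^{-tx})+\eta$.*

For submodular $f$, positive correlation between the availabilities of items never beats independence. In general it can. For instance, a placement could serve a few users completely and ignore the rest. The reduction must therefore show that *no* placement in the NO case creates useful correlation. We use a mixing form of Label Cover for this.

A *Label Cover* instance is a biregular bipartite multigraph on $P\cup V$ with alphabets $\Sigma$ for $P$ and $\Gamma$ for $V$. Each edge $\omega=(p,v)$ carries a map $\pi_\omega:\Sigma\to\Gamma$. A labeling satisfies $\omega$ if $\pi_\omega$ sends the label of $p$ to the label of $v$.

By the PCP theorem and parallel repetition [7], [8], for every $\delta>0$ there are fixed alphabets for which the following cases are NP-hard to distinguish: some labeling satisfies all edges (YES), or no labeling satisfies more than a $\delta$ fraction of them (NO).

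For $\phi:P\to[0,1]$, let $\bar\phi$ be its mean. Let $M\phi(v)$ be its mean over the other endpoints of the edges at $v$.

**Lemma 3.3.** *For all fixed $\delta>0$ and $k\ge2$, this problem remains NP-hard on instances in which every $\phi:P\to[0,1]$ satisfies*
$$\mathbb E_v\,|M\phi(v)-\bar\phi|\le k^{-1/2}. \tag{5}$$

*Proof.* We hide each question among $k-1$ random ones, as in [9], [10]. Start from an instance with left side $P_0$ and alphabet $\Sigma_0$. Put $P=P_0^k$ and $\Sigma=\Sigma_0^k$.

A new edge at $v$ consists of a coordinate $l\in[k]$, an old edge $\omega_0=(p_0,v)$, and arbitrary vertices of $P_0$ for the other coordinates. Its left endpoint is the resulting tuple, with $p_0$ in coordinate $l$. Its map applies $\pi_{\omega_0}$ to coordinate $l$. The new graph is biregular, and a perfect labeling extends coordinatewise.

Fixing $l$ and the other coordinates turns any new labeling into a labeling of the old instance. Averaging over these choices shows that the NO case is preserved.

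Finally, let $\phi_l(p_0)=\mathbb E[\phi\mid\text{coordinate }l\text{ is }p_0]-\bar\phi$. These functions are projections of $\phi$ onto mutually orthogonal subspaces, so $\sum_l\mathbb E\phi_l^2\le1$. Also
$$M\phi(v)-\bar\phi=\frac1k\sum_l\mathbb E[\phi_l(p_0)\mid v].$$
Jensen's inequality gives $\mathbb E_v(M\phi-\bar\phi)^2\le1/k$, and (5) follows. □

### 3.2 A Test That Separates Correlation from Independence

Fix a distribution $D$ on subsets of $[m]$ with marginals $x_j$, and an integer $h\ge2$. The following random *test* extends the partition systems of [4].

1. Draw $v\in V$ uniformly.
2. For each *probe* $(j,a)\in[m]\times[h]$, independently draw a uniform edge $\omega_{ja}=(p_{ja},v)$ at $v$.
3. For each $\tau\in\Gamma$, independently draw $A_\tau\sim D$ and uniform indices $a_{\tau,1},\dots,a_{\tau,m}\in[h]$. Say that $\tau$ *activates* $(j,a)$ if $j\in A_\tau$ and $a_{\tau,j}=a$.
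4. For $j\in[m]$, output
$$B_j=\{(p_{ja},\sigma):\ a\in[h],\ \pi_{\omega_{ja}}(\sigma)\text{ activates }(j,a)\}\subseteq P\times\Sigma .$$

Given sets $S_1,\dots,S_m\subseteq P\times\Sigma$, the *outcome* of the test is $O=\{j:B_j\cap S_j\ne\emptyset\}$.

**Lemma 3.4.** *For all $m$, $t\ge1$ and $\eta>0$, there are $h,k,\delta$ such that the following holds for the instances of Lemma 3.3 and every monotone $f:2^{[m]}\to[0,1]$.*

*(i) In the YES case, let $\psi$ be a perfect labeling and let every $S_j$ equal $\{(p,\psi(p)):p\in P\}$. Then $\mathbb Ef(O)\ge\mathbb E_{A\sim D}f(A)$.*

*(ii) In the NO case, let $S_1,\dots,S_m$ be random sets, independent of one another and of the test, with $\mathbb E|S_j|\le t|P|$. Then $\mathbb Ef(O)\le F(1-e^{-tx})+\eta$.*

*Proof.* (i) Every probe maps its label to $\tau=\psi(v)$. If $j\in A_\tau$, then $\tau$ activates the probe $(j,a_{\tau,j})$, so $j\in O$. Hence $O\supseteq A_\tau$, and $A_\tau\sim D$.

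(ii) Write $S_j(p)=\{\sigma:(p,\sigma)\in S_j\}$. The *list* of probe $(j,a)$ is $S_j(p_{ja})$. Its *image* is the image of that list under $\pi_{\omega_{ja}}$.

*Step 1: the images are usually disjoint.* Fix a bound $b$. Each $p_{ja}$ is uniform on $P$, so each list has expected size at most $t$. Some list is larger than $b$ with probability at most $mht/b$.

Now fix the sets $S_j$ and two distinct probes $(j,a)$ and $(j',a')$. Let $\rho$ be the probability that both lists have size at most $b$ and their images intersect. Consider this random labeling:

- each $p$ takes a uniform label from $S_j(p)$;
- each $v$ draws a uniform edge $\omega'=(p',v)$ and a uniform $\sigma'\in S_{j'}(p')$, and takes the label $\pi_{\omega'}(\sigma')$.

Empty lists give arbitrary labels. This labeling satisfies an expected fraction at least $\rho/b^2$ of the edges, so $\rho\le b^2\delta$. Therefore all $mh$ images are pairwise disjoint, except with probability
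$$\xi\le mht/b+(mhb)^2\delta .$$

*Step 2: disjoint images give independence.* Condition on the sets $S_j$, on $v$, and on edges whose images are pairwise disjoint. Say that a probe *succeeds* if some element of its image activates it. Then $j\in O$ exactly when one of the probes $(j,a)$ succeeds.

Different probes depend on the random choices of disjoint sets of labels $\tau$, so they succeed independently. Each $\tau$ activates $(j,a)$ with probability $x_j/h$. Hence $(j,a)$ fails with probability at least $\phi_j(p_{ja})$, where
$$\phi_j(p)=(1-x_j/h)^{|S_j(p)|}.$$
By monotonicity of $F$,
$$\mathbb Ef(O)\le\xi+\mathbb E\,F\Big(\big(1-\textstyle\prod_a\phi_j(p_{ja})\big)_j\Big).$$

*Step 3: mixing removes the dependence on $v$.* Given the sets $S_j$ and $v$, the vertices $p_{ja}$ are independent. Since $F$ is multilinear, the last expectation equals
$$\mathbb E\,F\big((1-(M\phi_j(v))^h)_j\big).$$
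The function $F$ is 1-Lipschitz in each coordinate, and $y\mapsto y^h$ is $h$-Lipschitz on $[0,1]$. By (5), replacing each $M\phi_j(v)$ by $\bar\phi_j$ changes the expectation by at most $mh/\sqrt k$.

*Step 4: averaging over the sets.* The number $\bar\phi_j$ depends only on $S_j$, so these numbers are independent. Multilinearity gives
$$\mathbb E\,F\big((1-\bar\phi_j^{\,h})_j\big)=F\big((1-\mathbb E\bar\phi_j^{\,h})_j\big).$$
Applying Jensen's inequality twice, and then $\ln(1-y)\ge-y-y^2$ for $0\le y\le1/2$, we get
$$\mathbb E\bar\phi_j^{\,h}\ \ge\ (\mathbb E\bar\phi_j)^h\ \ge\ (1-x_j/h)^{ht}\ \ge\ e^{-tx_j}-t/h .$$

Altogether,
$$\mathbb Ef(O)\le F(1-e^{-tx})+\frac{mt}h+\frac{mh}{\sqrt k}+\frac{mht}b+(mhb)^2\delta .$$
Choose $h$, then $k$ and $b$, and then $\delta$, so that each error term is at most $\eta/4$. □

### 3.3 From the Test to a Cache Network

*Proof of Theorem 3.2.* Take a distribution attaining $f^+(x)$. Round the probabilities of nonempty sets down to rationals, and move the remaining mass to $\emptyset$. This gives a rational distribution $D$ with marginals at most $x$ and value at least $f^+(x)-\eta$. Smaller marginals only lower the bound in Lemma 3.4(ii).

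Apply that lemma with error $\eta/2$. Identify $\Sigma$ with $\mathbb Z_q$, and put $N=\lceil 2m^2ht/\eta\rceil$. The network is as follows.

- *Items* are tuples $(j,n,s,c)\in[m]\times[N]\times\mathbb Z_q\times[C]$.
- *Caches* are tuples $(j,n,p,\sigma)\in[m]\times[N]\times P\times\mathbb Z_q$, each of capacity $C$. We call $j$ the *type* of the cache.
- A random *user* runs the test. Independently, for each $j$, the user draws a uniform item $i_j=(j,n_j,s_j,c_j)$. The user's function is $f$ on $i_1,\dots,i_m$, and the caches in range are
$$\{(j,n_j,p,\sigma+s_j):\ j\in[m],\ (p,\sigma)\in B_j\}.$$

This experiment can be realized with polynomially many equally likely outcomes, and we create one user for each. The shifts $s_j$ make all items compete equally for storage. A similar symmetrization appears in [11].

For a given placement and user, define
$$S_j=\{(p,\sigma):\ \text{cache }(j,n_j,p,\sigma+s_j)\text{ holds }i_j\}.$$
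Then $j\in O$ exactly when $i_j$ is held by a cache of type $j$ within the user's range.

*YES case.* Let $\psi$ be a perfect labeling. In cache $(j,n,p,\sigma)$, store the $C$ items $(j,n,\sigma-\psi(p),c)$ for $c\in[C]$. Then $S_j=\{(p,\psi(p)):p\in P\}$ for every user and every $j$. Lemma 3.4(i) gives $\mathrm{OPT}\ge f^+(x)-\eta$.

*NO case.* Fix any $t$-placement. The set $S_j$ depends only on $i_j$, so these sets are independent of one another and of the test. There are $N|P|q$ caches of type $j$, each holding at most $tC$ items, and $i_j$ is uniform over $NqC$ items. Hence $\mathbb E|S_j|\le t|P|$, and Lemma 3.4(ii) applies.

It remains to account for an item $i_j$ found in a cache of another type. At most $mhq$ such caches are in range, and together they hold at most $mhq\,tC$ items. Which caches they are is independent of $i_j$. So one of them holds $i_j$ with probability at most $mht/N$.

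Summing over $j$, the available arguments of $f$ differ from $O$ with probability at most $m^2ht/N\le\eta/2$. The placement therefore has value at most $F(1-e^{-tx})+\eta$. □

*Proof of Theorem 3.1(b).* Choose $f\in\mathcal F$ and $x$ with
$$F(1-e^{-tx})<(\gamma_t+\varepsilon/2)f^+(x),$$
and normalize $f$ to take values in $[0,1]$. For small enough $\eta$,
$$(\gamma_t+\varepsilon)(f^+(x)-\eta)>F(1-e^{-tx})+\eta .$$
An algorithm with ratio $\gamma_t+\varepsilon$ would thus distinguish the two cases of Theorem 3.2.

If the guarantee holds only in expectation, the output in the YES case exceeds the NO bound with probability bounded away from zero, because all values lie in $[0,1]$. In the NO case it never does. This gives $\mathrm{NP}=\mathrm{RP}$. □

## 4 An Algorithm for the Joint Caching and Recommendations Problem

### 4.1 Description of the Algorithm

Write $f_u=\ell_u+g_u$. The linear program below has variables $y_{zi},x_{ui}\in[0,1]$, and variables $\mu_{uA}\ge0$ for sets $A$ of at most $r$ items.
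$$
\begin{aligned}
\max\quad&\sum_u\lambda_u\Big(\sum_i\ell_{ui}x_{ui}+\sum_A\mu_{uA}\,g_u(A)\Big)\\
\text{s.t.}\quad&\sum_iL_iy_{zi}\le C_z&&\text{for all }z,\\
&\sum_A\mu_{uA}=1&&\text{for all }u,\\
&\sum_{A\ni i}\mu_{uA}\le x_{ui}\le\sum_{z\in\mathcal N_u}y_{zi}&&\text{for all }u,i .
\end{aligned}\tag{6}
$$

**Algorithm 1.** Put $\theta=\varepsilon/(2r)$.

*Step 1.* Solve (6).

*Step 2.* Form a set $Q$ containing each pair $(z,i)$ independently with probability $\min(1,ty_{zi})$. Delete each pair of $Q$ independently with probability $\theta$, and call the result $Q'$.

*Step 3.* Store item $i$ in cache $z$ for each $(z,i)\in Q'$. Empty every cache whose load exceeds $tC_z$.

*Step 4.* Give each user the best admissible recommendations for the resulting available set.

**Proposition 4.1.** *Under (4), the output satisfies, for every user $u$,*
$$\mathbb E f_u(\mathcal A_u)\ge(1-\varepsilon)F_u(1-e^{-tx_u}).$$

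*Proof.* Under $Q$, different items are available to $u$ independently. Item $i$ is available with probability
$$1-\prod_{z\in\mathcal N_u}\big(1-\min(1,ty_{zi})\big)\ge1-e^{-tx_{ui}} .$$
So $Q$ has expected value at least $F_u(1-e^{-tx_u})$ for $u$.

We show that the deletions and the emptying each preserve a factor $1-r\theta$. This suffices, since $(1-r\theta)^2\ge1-\varepsilon$. We argue for $g_u$. The same argument applies to each term of $\ell_u$.

A *certificate* is a set $K$ of at most $r$ pairs $(z,i)$ with $z\in\mathcal N_u$. Its value is $g_u$ of its items. Order the certificates, including the empty one, by nonincreasing value. By Assumption 2.2, the $g_u$-value of any set of pairs equals the value of the first certificate that it contains.

The first certificate in $Q$ survives the deletions with probability at least $1-r\theta$. This gives the first factor.

Let $E_K$ be the event that $K$ is the first certificate contained in $Q'$. Pairs belong to $Q'$ independently. Conditioned on $K\subseteq Q'$, the event $E_K$ is decreasing in the remaining pairs, while overflow of a cache is increasing. By Harris's inequality [12], such events are negatively correlated. Hence
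$$\Pr[z\text{ overflows}\mid E_K]\le\Pr[X>tC_z-rL],$$
where $X$ is the load placed on $z$ by pairs outside $K$.

The load $X$ is a sum of independent variables in $[0,L]$, with mean at most $(1-\theta)tC_z$. Condition (4) reads $C_z\ge8L\theta^{-2}\ln(1/\theta)$, and it implies $rL\le\theta C_z/2$. So $X$ must exceed its mean by at least $\theta tC_z/2$. By Bernstein's inequality, this has probability at most
$$\exp\big(-\theta^2tC_z/(8L)\big)\le\theta .$$
The certificate $K$ uses at most $r$ caches. Given $E_K$, it therefore survives Step 3 with probability at least $1-r\theta$. Summing over $K$ gives the second factor. □

*Proof of Theorem 3.1(a).* Every placement gives a feasible solution of (6) with the same value, so the optimum of (6) is at least OPT.

For each $u$, draw $A\sim\mu_u$ and add items at random until the marginals equal $x_u$. This shows that the bracketed term of $u$ in (6) is at most $f_u^+(x_u)$. By Proposition 4.1 and (3),
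$$\mathbb EH\ge(1-\varepsilon)\,\gamma_t(\mathcal F)\sum_u\lambda_uf_u^+(x_u)\ge(1-\varepsilon)\,\gamma_t(\mathcal F)\,\mathrm{OPT}.\qquad□$$

### 4.2 Complexity of the Algorithm

Program (6) has $O(|\mathcal Z||\mathcal I|+|\mathcal U||\mathcal I|^r)$ variables, so the placement is computed in polynomial time for fixed $r$. In the models of Section 2, Step 4 is an enumeration of lists or playlists. The algorithm never needs to know $\gamma_t$.

## 5 Thresholds of Specific User Models

In this section $t=1$. We write $x(I)=\sum_{i\in I}x_i$.

### 5.1 General Properties and Recommendation Windows

**Proposition 5.1.** *Let $f$ be monotone and nonzero, with $f(\emptyset)=0$.*

*(i) $\gamma(f)\le1-1/e$, with equality if $f$ is submodular.*

*(ii) $\gamma(f)>0$ if and only if every set of positive value contains an item of positive value.*

*Proof.* Let $A$ be an inclusion-minimal set of positive value, and take $x=s\mathbf 1_A$. The ratio in (3) is at most $(1-e^{-s})^{|A|}/s$. Taking $s=1$ gives the bound in (i). If the condition in (ii) fails, we can choose $|A|\ge2$, and letting $s\to0$ gives $\gamma(f)=0$.

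Suppose the condition holds. Let $I$ be the set of items of positive value, and let $\nu$ be the least of their values. Then
$$F(1-e^{-x})\ge\nu(1-e^{-x(I)}),\qquad f^+(x)\le f([m])\min(1,x(I)).$$
Hence $\gamma(f)\ge(1-1/e)\nu/f([m])>0$.

For submodular $f$ we recall the argument of [5]. Let $\Phi(s)=F(1-e^{-sx})$, and let $S$ be the corresponding random set. Draw $A$ independently from a distribution attaining $f^+(x)$. Then
$$\Phi'(s)=\sum_ix_i\,\mathbb E[f(S\cup\{i\})-f(S)]\ge\mathbb E[f(S\cup A)-f(S)]\ge f^+(x)-\Phi(s).$$
Therefore $\Phi(1)\ge(1-1/e)f^+(x)$. □

For a window $W$, the maximum in (1) equals $\min(R,|S\cap W|)$, which is submodular. The multi-cell version of the model of [1] thus has threshold exactly $1-1/e$, for every $R$.

### 5.2 Other Measures of Preference Distortion

**Proposition 5.2.** *For lists of length $R$:*

*(i) The monotone model satisfies $1/2\le\gamma\le1/2+O(R^{-1/3})$.*

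*(ii) The budget model satisfies $1/2\le\gamma<1-1/e$ for every $R\ge2$, and $\gamma<0.589$ for all large $R$.*

*Proof. Lower bound.* The extension $F$ is additive in $f$, and $f^+$ is subadditive in $f$. By Proposition 5.1, it is enough to treat $g(S)=\max_{\Lambda\in\mathcal L}|\Lambda\cap S|$.

Call a set *showable* if it lies in an admissible list. By monotonicity of $\mathcal L$, a set stays showable when one element is replaced by a more preferred item outside the set.

Let item $i$ be available independently with probability $1-e^{-x_i}$. Scan the items from most to least preferred, starting with $K=\emptyset$. Call $i$ *open* if $K\cup\{i\}$ is showable when $i$ is reached, and add it to $K$ if it is open and available. Once an item is not open, no later item is. The final set $K$ is showable, so $g\ge|K|$.

We claim that every showable $A$ satisfies
$$|A|\le|K|+|\{i\in A: i\text{ is open and unavailable}\}| . \tag{7}$$
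This is clear if all items are open. Otherwise, let $i^*$ be the first item that is not open.

If (7) failed, $A$ would contain $A\cap K$ together with $|K\setminus A|+1$ items at or after $i^*$. Replace these items, one at a time, by the elements of $(K\setminus A)\cup\{i^*\}$, keeping $i^*$ if it is among them. Each replacement is an improvement, so $K\cup\{i^*\}$ would be showable. This contradiction proves (7).

The value $g^+(x)$ is attained by a distribution on showable sets. Draw $A$ from it, independently of the scan. Whether $i$ is open is independent of whether $i$ is available. Using $ye^{-y}\le1-e^{-y}$,
$$g^+(x)\le\mathbb E|K|+\sum_ix_ie^{-x_i}\Pr[i\text{ open}]\le\mathbb E|K|+\sum_i(1-e^{-x_i})\Pr[i\text{ open}]=2\,\mathbb E|K| .$$

*Upper bounds.* Take $w=1$, and use three groups of items $G_0,G_1,G_2$ in decreasing order of preference, with $|G_0|=|G_1|=R$. No other item will occur in an admissible list. Put $x=0$ on $G_0$, $x=s$ on $G_1$, and $x=1-s$ on $G_2$. To bound $g^+$ from below, choose $G_1$ with probability $s$ and $G_2$ otherwise.

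For (i), let $|G_2|=k=\lceil R^{2/3}\rceil$ and $s=k/R$. Admit a list if it avoids $G_2$ or contains at least $R-k$ items of $G_0$. This family is monotone, and $g^+(x)\ge k(2-k/R)$.

For $S\subseteq G_1\cup G_2$ we have $g(S)\le\max(k,|S\cap G_1|)$. Under independent availability, $|S\cap G_1|$ has mean and variance at most $k$, so $\mathbb Eg\le k+\sqrt k$. The ratio is $1/2+O(R^{-1/3})$.

For (ii), let $|G_2|=1$. Give the three groups preferences proportional to $1$, $1-\frac1{2R}$ and $\frac12$, give all other items preference $0$, and set $r_d=\frac1{2R}$. Every list inside $G_0\cup G_1$ is admissible. The item of $G_2$ can be shown only with $R-1$ items of $G_0$. Hence
$$\gamma\le\frac{R(1-e^{-s})+e^{-Rs}(1-e^{s-1})}{1+(R-1)s}.$$
At $s=0$ the right side equals $1-1/e$, and its derivative there is $(R-1)(2/e-1)<0$. For $s=0.43/R$ and $R\to\infty$, it tends to $0.5882\ldots$ □

By Theorem 3.1, replacing the window by the budget makes the multi-cell problem strictly harder to approximate, already with two recommendations.

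### 5.3 Sessions and Churn

**Proposition 5.3.** *The autoplay model has*
$$\gamma=\Big(1-\frac1e\Big)\,\frac{\sum_{k=0}^{T-1}(\alpha\beta/e)^k}{\sum_{k=0}^{T-1}\alpha^k}. \tag{8}$$

*Proof.* Put $d_j=(\alpha\beta)^{j-1}$ for $j\le T$, and $d_{T+1}=0$.

*Lower bound.* Let $I_j$ be the set of items that occur in one of the first $j$ positions of some playlist. If $S$ meets $I_j$, then $f(S)\ge d_j$. The sets $I_j$ are nested, so
$$F(1-e^{-x})\ge\sum_{j=1}^T(d_j-d_{j+1})\big(1-e^{-x(I_j)}\big).$$

Draw $A$ from a distribution attaining $f^+(x)$. Let $J=\{j_1<j_2<\cdots\}$ be the hit positions of an optimal playlist for $A$. The items of a playlist are distinct, so $x(I_j)\ge\mathbb E|J\cap[j]|$. By concavity of $1-e^{-y}$,
$$F(1-e^{-x})\ge\mathbb E\sum_j(d_j-d_{j+1})\big(1-e^{-|J\cap[j]|}\big)=\Big(1-\frac1e\Big)\mathbb E\sum_kd_{j_k}e^{-(k-1)} .$$

Put $c_k=\alpha^{j_k-1}\beta^{j_k-k}$ for $k\le|J|$, and $c_k=0$ for $|J|<k\le T$. Then $f(A)=\sum_kc_k$, and the last sum above equals $\sum_kc_k(\beta/e)^{k-1}$.

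Both $c_k/\alpha^{k-1}$ and $(\beta/e)^{k-1}$ are nonincreasing in $k$. Chebyshev's sum inequality with weights $\alpha^{k-1}$ gives
$$\sum_kc_k(\beta/e)^{k-1}\ge f(A)\,\frac{\sum_{k=0}^{T-1}(\alpha\beta/e)^k}{\sum_{k=0}^{T-1}\alpha^k}.$$
Taking expectations proves the lower bound.

*Upper bound.* Take $n$ disjoint playlists and $x_i=1/n$ for all their items. Choosing one whole playlist uniformly shows that $f^+(x)=\sum_{k<T}\alpha^k$.

Under independent availability, some playlist has two available items with probability at most $T^2/n$. Outside that event, the value is $d_j$, where $j$ is the first position at which any playlist has an available item, or zero if there is none. Each position has no available item with probability $1/e$, independently. So $F(1-e^{-x})\to(1-1/e)\sum_jd_je^{-(j-1)}$ as $n\to\infty$. □

For $\alpha<1$ and $T\to\infty$, the threshold (8) tends to
$$\frac{(e-1)(1-\alpha)}{e-\alpha\beta}.$$
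For $\alpha=0.8$ and $\beta=1$, this is about $0.179$. The lower bound credits only one hit per session. In the worst case, then, no efficient algorithm improves on the ratio obtained by securing one early hit.

## 6 Model Extensions and Future Work

### 6.1 A Single Cache with Substitutes

In the proofs above, several cells matter only because they offer several ways to make one argument of $f$ available. Interchangeable items do the same within one cell.

Suppose there is one cache, and each user has pairwise disjoint sets of items $B_1,\dots,B_m$. A cache content $S$ gives that user the value $f(\{j:S\cap B_j\ne\emptyset\})$.

**Proposition 6.1.** *For one cache with unit-size items and substitutes, and any model $\mathcal F$ of bounded rank, the ratio $\gamma(\mathcal F)-\varepsilon$ is attainable in randomized polynomial time, and $\gamma(\mathcal F)+\varepsilon$ is NP-hard. No assumption on the capacity is needed. The threshold (8) also holds for the autoplay model with one cache and unit sizes.*

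*Proof.* In (6), use the constraint $x_{uj}\le\sum_{i\in B_j}y_i$. Disjointness of the sets $B_j$ gives the independence used in Proposition 4.1, whose proof is otherwise unchanged. If the capacity violates (4), it is bounded by a constant, and we enumerate all placements.

For hardness, take the catalogue $P\times\Sigma$, capacity $|P|$, and one user for each outcome of the test, with its sets $B_j$. Apply Lemma 3.4 with all $S_j$ equal to the cache content.

The sets $B_j$ are disjoint unless two probes share a vertex. This has probability at most $(mh)^2|P_0|^{1-k}$, which is negligible after taking enough disjoint copies of the initial instance. Give those users empty sets.

For autoplay, the algorithm applies directly to one cache. For hardness, use the function with $n$ disjoint playlists from Proposition 5.3. Let each position $j$ of each playlist be filled by any item of the corresponding set $B_j$, or by an item private to that user and position. Replicate the users until the at most $|P|$ cached private items affect a negligible fraction of them. All other users have exactly the value in the substitutes instance. □

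### 6.2 Future Work

The characterization has the following limits.

- The algorithm needs (4) when there are several caches. The hardness result holds for smaller caches too, but may not be tight there.
- In the hard instances, the coverage graph is not geometric, and the number of cells in range of a user is a large constant depending on $\varepsilon$ and the model. Better ratios may be possible on sparse or geometric graphs.
- A single cache without substitutes is not characterized. Taking $f$ to be the AND of two items gives Densest $k$-Subgraph.
- Bandwidth limits couple the users and violate Assumption 2.1.

The exact value of (3) for the budget model also remains open.

## 7 Related Work

The JCRP and its distortion measure are due to [1], and the multi-cache model to [2]. Tsigkari and Spyropoulos [3] give a constant-factor approximation for a weighted sum of streaming and recommendation quality in cache networks. They show that eliminating the recommendation variables leaves a submodular objective. For such objectives and unit sizes, the ratio $1-1/e$ is already available from [13]. Giannakas et al. [14] optimize recommendations over long sessions for a given cache content. We know of no earlier tight ratios for the non-submodular models of Section 5.

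The closest hardness results begin with Feige [4]. Dudycz et al. [15] and Barman, Fawzi and Fermé [16] extend his theorem to classes of concave functions of the number of chosen items, obtaining Poisson ratios. Their objectives are submodular, and their soundness arguments use concavity. Theorem 3.2 treats arbitrary monotone functions of item availabilities. Separate probes for each argument, together with mixing, take the place of concavity. It does not subsume their results, which count items individually in a single knapsack.

The correlation gap appears in [5] and was named in [6]. Husić et al. [17] use it to derive algorithms for sums of weighted matroid rank functions. Sampling followed by alteration, as in Algorithm 1, is a standard rounding method [18]. The main new ingredient here is the matching NP-hardness for every monotone function.

The statement that one relaxation is optimal for a whole family of problems is modeled on Raghavendra's theorem for constraint satisfaction [19]. That theorem uses a semidefinite program and is stated under the Unique Games Conjecture. In our setting a linear program suffices, and the lower bound rests only on the PCP theorem and parallel repetition.

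## 8 Conclusions

In networks of large caches with arbitrary coverage and no bandwidth limits, the approximability of joint caching and recommendations is determined by one quantity, for every monotone user model of bounded rank. It compares the value of independently available items with the value of optimally correlated ones. One algorithm attains it, and improving on it is NP-hard. Determining the approximability of a new distortion measure or response model therefore reduces to evaluating (3), which involves a single user.
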